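\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\LL}{\mathscr L}
\newcommand{\UF}{\mathcal U}

\begin{document}
\title{The Finite Lattice-Based Algebras that Admit a Modal Lindstr\"om Theorem over Crisp Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Algebras that Admit a Modal Lindstr\"om Theorem}
\institute{}
\maketitle

\begin{abstract}
Let $\A$ be a nontrivial finite bounded lattice with finitely many arbitrary further operations. We determine when its modal logic over crisp Kripke frames has a greatest abstract extension that is compact, for sets of prescribed truth values, and strongly invariant under bisimulation. With both $\Box$ and $\Diamond$, this happens exactly when $\A$ is directly indecomposable. With $\Box$ alone, the identity must also be the only map $g$ with $t(\bar a)\le t(g\bar a)$ for all terms $t$ and tuples $\bar a$. The greatest extension is then obtained by adding exact truth tests and truth constants. Requiring the Tarski Union Property does not change the criterion. We also prove that the logic itself is maximal, value for value, among its compact extensions invariant under a notion of bisimulation determined by $\A$. This holds for every $\A$ when both modalities are present, and for every finite residuated lattice with $\Box$ alone.
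\end{abstract}

\section{Introduction}

Fitting's many-valued modal logics evaluate formulas on Kripke frames in a finite algebra of truth values~\cite{Fitting}. Maruyama's presentation~\cite{Maruyama} has an exact truth test $T_a$ for each value $a$, which returns $1$ on $a$ and $0$ elsewhere. Without such devices, expressive power depends heavily on the algebra. Marti and Metcalfe~\cite{MM} characterized the chain-based algebras with the Hennessy--Milner property, and it already fails for some finite G\"odel chains.

A Lindstr\"om theorem identifies a logic as the strongest one with certain model-theoretic properties. For two-valued modal logics, bisimulation invariance has been combined with finite depth~\cite{deRijke}, with compactness and relativization~\cite{vB,BCV}, with compactness and the Tarski Union Property~\cite{OP,Enqvist}, and recently with \L o\'s's theorem~\cite{HO}. Badia and Olkhovikov~\cite{BO} obtained a many-valued theorem for finite MTL-chains with truth constants. Das~\cite{Das} obtained one for finite Heyting algebras with exact truth tests, assuming compactness, the Tarski Union Property and strong bisimulation invariance. In both settings the language can say that a formula has a given value, and that it does not. Das asks which finite algebras, or which weaker families of operations, support the maximality argument.

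We determine the algebras for which the conclusion of that argument holds, together with the larger class for which a greatest logic exists at all. Let $\A$ be any nontrivial finite algebra of finite type with a bounded lattice reduct, and let $\ML$ be its modal logic over crisp frames. Compactness will refer to sets of conditions ``$\varphi$ has value $a$''. In the settings of~\cite{BO,Das} this is the same as compactness at the value $1$. We prove the following.
\begin{enumerate}
\item $\ML$ has a greatest compact, strongly bisimulation-invariant extension if and only if the exact truth tests are \emph{implicitly} definable in $\A$. If $\ML$ has both $\Box$ and $\Diamond$, this means that $\A$ is directly indecomposable. If it has only $\Box$, one must add that no map $g\ne\mathrm{id}$ satisfies $t(\bar a)\le t(g\bar a)$ for all terms $t$ and tuples $\bar a$. The greatest extension is then $\ML$ with tests and constants. The criterion is the same with or without the Tarski Union Property (Theorem~\ref{thm:class}).
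\item $\ML$ is itself maximal in $1$-expressive power, in the sense of~\cite{Das}, if and only if every subset of $A$ is $t^{-1}(1)$ for a unary term $t$ (Corollary~\ref{cor:one}).
\item Once bisimulation is adapted to $\A$, compactness and invariance characterize $\ML$ up to equality of all truth values, provided that $\Diamond$ is present or $\A$ has a residuated lattice reduct (Theorem~\ref{thm:universal}). No tests, and no constants beyond $0$ and $1$, are needed. With $\Box$ alone the statement fails whenever all operations of $\A$ preserve order (Proposition~\ref{prop:monotone}).
\end{enumerate}
For example, with $\Box$ alone the three-element Heyting chain has no greatest extension, whereas the non-linear five-element Heyting algebra with one coatom has one.

The proofs turn on operations that we call \emph{mixers}. A mixer combines several successors of a state into a new successor whose presence no formula detects. If some mixer is not a projection, we use these undetectable successors to build a compact logic that is incompatible with the truth tests. If all mixers are projections, auxiliary variables can do the work of the tests.

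Several classical ideas enter. Mixers are polymorphisms in the sense of the Galois connection between operations and relations~\cite{Geiger}. Our saturation argument is a modal analogue of forcing a first-order reduct to be saturated by naming enough Skolem functions; cf.~\cite[Ch.~VI]{Shelah}. The use of subalgebras of $\A^2$ is suggested by the Baker--Pixley theorem~\cite{BP}, and the last step is the lattice argument behind the Stone--Weierstrass theorem~\cite{Stone}. We prove what we need of each.

Section~\ref{sec:base} fixes the framework and Section~\ref{sec:mixers} develops the algebra of mixers. Section~\ref{sec:sat} introduces $\A$-bisimulations and constructs saturated models. Section~\ref{sec:wild} builds the counterexamples. The maximality theorems are proved in Section~\ref{sec:max}, and Section~\ref{sec:end} lists what remains open.

\section{Modal logic over a finite lattice-based algebra}
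\label{sec:base}

Fix a finite algebra $\A$ with at least two elements and finitely many operations, among them bounded lattice operations $\wedge,\vee,0,1$. The lattice need not be distributive and the other operations are arbitrary. Fix also $\Lambda=\{\Box\}$ or $\Lambda=\{\Box,\Diamond\}$. All notions below depend on this choice.

For a set $\tau$ of variables, $\ML_\A(\tau)$ is generated from $\tau$ by the operations of $\A$ and the modalities in $\Lambda$. A $\tau$-model is a triple $M=(W,R,V)$ with $W\neq\varnothing$, $R\subseteq W^2$ and $V:\tau\to A^W$. For $f\in A^W$ put
\[
(\Box f)(x)=\bigwedge_{xRy}f(y),\qquad (\Diamond f)(x)=\bigvee_{xRy}f(y).
\]
With the operations of $\A$ acting pointwise, each formula $\varphi$ receives a value $\varphi^M\in A^W$. Bisimulations are defined as usual, with related states giving each variable the same value. We use the standard facts on unravellings, generated submodels and bounded morphisms~\cite{BRV}.

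Let $\A^\sharp$ be the expansion of $\A$ by a constant and a test $T_a$ for each $a\in A$. We abbreviate $\ML_\A$ to $\ML$ and $\ML_{\A^\sharp}$ to $\ML^\sharp$.

\subsection{Abstract extensions}

We use the framework of~\cite{BO,Das}, with $\ML$ as the base logic.

\begin{definition}
An \emph{abstract extension} $\LL$ of $\ML$ consists of a set $\LL(\tau)\supseteq\ML(\tau)$ for each set $\tau$, and a function $\varphi^M\in A^W$ for each $\varphi\in\LL(\tau)$ and each $\tau$-model $M$, such that:
\begin{enumerate}[(i)]
\item $\LL(\tau)$ is the union of the sets $\LL(\tau_0)$ for finite $\tau_0\subseteq\tau$;
\item $\LL(\tau)$ is closed under the operations of $\A$ and under $\Lambda$, and these, like the variables, have their usual semantics;
\item values are preserved by isomorphisms and by passing to reducts.
\end{enumerate}
\end{definition}

The extension $\LL$ is \emph{compact} if every set of conditions $\varphi=a$, with $\varphi\in\LL(\tau)$ and $a\in A$, holds in some pointed model whenever each finite subset does. It is \emph{$1$-compact} if this is true for conditions $\varphi=1$. The two notions agree when each singleton is $t^{-1}(1)$ for some term $t$. In weaker languages one has to prescribe failure as well as truth, as is done for intuitionistic logic in~\cite{BOint}.

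We call $\LL$ \emph{strongly invariant} if each formula has equal values at bisimilar pointed models, and \emph{admissible} if it is compact and strongly invariant. A chain of submodels $M_0\subseteq M_1\subseteq\cdots$ is \emph{elementary} if $\varphi^{M_{n+1}}$ extends $\varphi^{M_n}$ for all $n$ and all $\varphi\in\LL(\tau)$. The \emph{Tarski Union Property} (TUP) says that for the union $M$ of such a chain, $\varphi^M$ extends every $\varphi^{M_n}$.

We call $\LL$ \emph{closed under substitution} if, for every $\varphi\in\LL(\tau)$ and $\rho:\tau\to\LL(\tau')$, some formula of $\LL(\tau')$ has in each $M$ the value of $\varphi$ under the valuation $p\mapsto\rho(p)^M$. Closure under \emph{renaming} is the case $\rho:\tau\to\tau'$.

Finally, $\LL\le\LL'$ means that every $\varphi\in\LL(\tau)$ is \emph{equivalent} to some $\psi\in\LL'(\tau)$, that is, $\varphi^M=\psi^M$ for all $M$. We write $\LL\le_1\LL'$ if we only require that $\varphi$ and $\psi$ have value $1$ at the same states. ``Greatest'' refers to $\le$.

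\subsection{Basic model-theoretic properties}

Let $(M_i,x_i)_{i\in I}$ be pointed $\tau$-models and $\UF$ an ultrafilter on $I$. An \emph{$\LL$-limit} of the family is a pointed $\tau$-model $(K,r)$ such that $\theta^K(r)=\lim_\UF\theta^{M_i}(x_i)$ for all $\theta\in\LL(\tau)$.

\begin{lemma}\label{lem:limit}
$\LL$ is compact if and only if every family has an $\LL$-limit along every ultrafilter.
\end{lemma}
\begin{proof}
Any finitely many of the conditions defining a limit hold in some $(M_i,x_i)$, so compactness gives a limit. Conversely, let $\Sigma$ be finitely satisfiable. Choose a model of each finite $i\subseteq\Sigma$ and an ultrafilter containing $\{i:\sigma\in i\}$ for each $\sigma\in\Sigma$. A limit satisfies $\Sigma$. \qed
\end{proof}

On the ultraproduct of the frames of the $M_i$, define $\theta^*([y_i])=\lim_\UF\theta^{M_i}(y_i)$ for $\theta\in\LL(\tau)$. The \emph{ultraproduct model} has the valuation $p\mapsto p^*$. Apply \L o\'s's theorem with the fibres of the functions $\theta^{M_i}$ as predicates. It shows that the set of values of $\theta^*$ on the successors of $[y_i]$ is the limit of the corresponding sets in the $M_i$. Hence
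\begin{equation}\label{eq:los}
\theta\mapsto\theta^*\text{ commutes with the operations of $\A$ and with $\Lambda$.}
\end{equation}

Given an elementary chain with union $M$, call $\theta$ \emph{stable} if $\theta^M$ extends every $\theta^{M_n}$. Variables are stable, and the operations of $\A$ preserve stability. So does $\Box$: if $\theta$ is stable, then $(\Box\theta)^M(x)$ is the meet of the values $(\Box\theta)^{M_n}(x)$ with $x\in M_n$, and these are all equal. The case of $\Diamond$ is dual.

\begin{proposition}\label{prop:base}
$\ML$ and $\ML^\sharp$ are admissible extensions of $\ML$, have the TUP, and are closed under substitution.
\end{proposition}
\begin{proof}
Apply the preceding remarks to $\A$ and to $\A^\sharp$. Ultraproducts are limits by \eqref{eq:los}, and all formulas are stable. Invariance and substitution are routine inductions. \qed
\end{proof}

\section{Mixers and implicit truth tests}
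\label{sec:mixers}

A pair $(f,c)\in A^I\times A$ is \emph{bounded} if $\bigwedge_i f(i)\le c$ and, when $\Diamond\in\Lambda$, also $c\le\bigvee_i f(i)$.

\begin{definition}
An operation $m:A^k\to A$, $k\geq1$, is a \emph{mixer} if the subalgebra $S_m$ of $\A^k\times\A$ generated by its graph consists of bounded pairs. The algebra $\A$ is \emph{rigid} if every mixer is a projection, and \emph{orderly} if every mixer preserves order.
\end{definition}

Thus $m$ is a mixer when, for all terms $t$ and all $u_1,\dots,u_n\in A^k$,
\begin{equation}\label{eq:mixer}
\bigwedge_{j\le k}t(u_1(j),\dots,u_n(j))\le t(m(u_1),\dots,m(u_n)),
\end{equation}
and the dual inequality holds if $\Diamond\in\Lambda$. If $\Diamond\in\Lambda$, the identity is the only unary mixer. If $\Lambda=\{\Box\}$, the unary mixers are the maps $g$ with $t(\bar a)\le t(g\bar a)$ for all $t$ and $\bar a$. Rigid algebras are orderly.

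\begin{lemma}\label{lem:graph}
Let $\A$ be orderly and $I\ne\varnothing$. Let $S$ be a subalgebra of $\A^I\times\A$ that consists of bounded pairs and projects onto $A^I$. Then $S$ is the graph of a homomorphism $h:\A^I\to\A$. In particular, all mixers are homomorphisms. If $\A$ is rigid, $h$ commutes with every finitary operation on the set $A$.
\end{lemma}
\begin{proof}
Let $J$ be finite and $\pi:I\to J$. Any $m:A^J\to A$ with $(u\circ\pi,m(u))\in S$ for all $u$ is a mixer. Indeed, $(u,c)\in S_m$ implies $(u\circ\pi,c)\in S$, and every value of $u\circ\pi$ is a value of $u$.

Suppose $(f,c),(f,c')\in S$. Take $J=A\sqcup\{*\}$ and $\pi=f$. Let $u_0<u_1$ extend the identity of $A$ by sending $*$ to $0$ and to $1$. We can choose $m$ as above with $m(u_0)=c$ and $m(u_1)=c'$, so $c\le c'$. By symmetry $c=c'$. Hence $S$ is the graph of a function $h$, which is a homomorphism because $S$ is a subalgebra.

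Let $\A$ be rigid and $f_1,\dots,f_n\in A^I$. Take $J=A^n$ and $\pi=(f_1,\dots,f_n)$. The mixer $u\mapsto h(u\circ\pi)$ is evaluation at some $\bar a\in A^n$. Coordinate projections $u$ give $a_l=h(f_l)$. Thus $h(u(f_1,\dots,f_n))=u(h(f_1),\dots,h(f_n))$ for every $u:A^n\to A$. \qed
\end{proof}

\begin{proposition}\label{prop:orderly}
$\A$ is orderly in each of the following cases:
\begin{enumerate}[(a)]
\item there are a binary term $\to$ and $e\in A$ such that $a\le b\Leftrightarrow e\le a\to b$, as in every residuated lattice;
\item the identity is the only unary mixer, as is the case whenever $\Diamond\in\Lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m$ be a $k$-ary mixer and let $u\le v$ in $A^k$. In case (a), \eqref{eq:mixer} gives $e\le m(u)\to m(v)$.

Assume (b). The map $a\mapsto m(a,\dots,a)$ is a unary mixer, so it is the identity. Hence the mixer inequalities hold for polynomials, that is, terms with parameters from $A$.

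Let $d$ cover $c$, and let $q$ be a polynomial with values in $\{c,d\}$. We claim that
\begin{equation}\label{eq:unanimous}
q(u_1(j),\dots,u_n(j))=b\text{ for all }j\quad\Longrightarrow\quad q(m(u_1),\dots,m(u_n))=b.
\end{equation}
For $b=d$ use \eqref{eq:mixer}. For $b=c$ and $\Diamond\in\Lambda$ use its dual. Suppose $b=c$ and $\Lambda=\{\Box\}$. There is a unary polynomial $r$ with $r(c)\not\le r(d)$. Otherwise, changing one argument of a term at a time, we would find that the map sending $c$ to $d$ and fixing all other elements is a unary mixer. Now \eqref{eq:mixer} for $r\circ q$ excludes the value $d$. This proves \eqref{eq:unanimous}.

Suppose $m(u)\not\le m(v)$. Choose $d$ minimal with $d\le m(u)$ and $d\not\le m(v)$. Then $d$ covers $c=d\wedge m(v)$. The polynomial $\beta(x)=c\vee(x\wedge d)$ preserves order, maps $A$ into $\{c,d\}$ and fixes $c$ and $d$. Also $\beta(m(u))=d$ and $\beta(m(v))=c$. Let $w(j)$ be the element of $\{c,d\}$ other than $\beta(u(j))$. For all $j$,
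\[
\beta(u(j))\wedge\beta(w(j))=c,\qquad \beta(v(j))\vee\beta(w(j))=d.
\]
By \eqref{eq:unanimous}, the first equation gives $\beta(m(w))=c$ and the second gives $\beta(m(w))=d$, a contradiction. \qed
\end{proof}

A \emph{bound} is a condition $t(\bar x)\ge a$, or also $t(\bar x)\le a$ if $\Diamond\in\Lambda$, where $t$ is a term and $a\in A$. A map $A\to A$ is \emph{implicitly definable} if its graph has the form $\{(s_i,s_j):s\in P\}$, where $P$ is the solution set of finitely many bounds.

\begin{proposition}\label{prop:rigid}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\A$ is rigid;
\item every exact truth test is implicitly definable;
\item $m(a,b)\in\{a,b\}$ for every binary mixer $m$ and all $a,b\in A$;
\item $\A$ is directly indecomposable and the identity is its only unary mixer.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Let $k=|A|$. The mixer inequalities are bounds on the unknowns $m(u)$, $u\in A^k$, and finitely many of them suffice. Their solutions are the tables of the $k$ projections. If $u$ enumerates $A$, the coordinates $u$ and $T_a\circ u$ give the graph of $T_a$.

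(ii)$\Rightarrow$(iii). A mixer applied coordinatewise to solutions of a bound gives a solution. So $m$ commutes with the tests. Since $m(1,1)=1$, we get $m(0,0)=T_0(1)=0$. For $c=m(a,b)$ we have $m(T_ca,T_cb)=1$, so $c\in\{a,b\}$.

(iii)$\Rightarrow$(iv). A unary mixer $g$ gives the binary mixer $m(a,b)=g(a)$, and so $g(a)=m(a,a)=a$. Suppose $\A=\A_1\times\A_2$ with both factors nontrivial. The homomorphism $m((a_1,a_2),(b_1,b_2))=(a_1,b_2)$ satisfies $a\wedge b\le m(a,b)\le a\vee b$, so it is a mixer. But $m(0,1)\notin\{0,1\}$.

(iv)$\Rightarrow$(i). Let $m$ be a $k$-ary mixer. By Proposition~\ref{prop:orderly} and Lemma~\ref{lem:graph} it is a homomorphism. It sends each constant tuple $\hat a$ to $a$. Let $e_j\in A^k$ be $1$ at $j$ and $0$ elsewhere, and put $z_j=m(e_j)$. Then $m(\hat a\wedge e_j)=a\wedge z_j$, and therefore
\begin{equation}\label{eq:factor}
m(u)\wedge z_j=m(u\wedge e_j)=u(j)\wedge z_j\qquad(u\in A^k).
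\end{equation}
Write $a\equiv_jb$ if $a\wedge z_j=b\wedge z_j$. For an operation $o$ of $\A$, apply \eqref{eq:factor} to $u=o(\hat a_1\wedge e_j,\dots,\hat a_n\wedge e_j)$. This gives $o(a_1\wedge z_j,\dots,a_n\wedge z_j)\equiv_jo(a_1,\dots,a_n)$, so $\equiv_j$ is a congruence. The natural map $\A\to\prod_j\A/{\equiv_j}$ is surjective by \eqref{eq:factor}. It is injective because $a=m(\bigvee_j(\hat a\wedge e_j))=\bigvee_j(a\wedge z_j)$. By indecomposability, some $\equiv_j$ is equality. Then \eqref{eq:factor} says that $m(u)=u(j)$. \qed
\end{proof}

\section{Bisimulations and saturated limits}
\label{sec:sat}

\subsection{Bisimulations determined by the algebra}

An ordinary bisimulation asserts that two states give every formula the same value. We allow the weaker assertion that the pair of values lies in a given subalgebra $S$ of $\A^2$. Put
\[
\underline S(a)=\bigwedge\{v:(u,v)\in S,\ a\le u\},\qquad
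\overline S(a)=\bigvee\{v:(u,v)\in S,\ u\le a\}.
\]
Both extrema are attained, since $S$ is a finite bounded sublattice of $A^2$.

\begin{definition}
An \emph{$\A$-bisimulation} on $(W,R,V)$ is a family $(Z_{xy})_{x,y\in W}$ of subalgebras of $\A^2$ such that, for all $x,y\in W$ and $a\in A$:
\begin{enumerate}[(Z1)]
\item $Z_{yx}$ is the converse of $Z_{xy}$, and $Z_{xx}=\{(u,u):\exists v\ (u,v)\in Z_{xy}\}$;
\item $(V(p)(x),V(p)(y))\in Z_{xy}$ for all variables $p$;
\item if $yRy'$, then $\underline Z_{xy}(a)\le\bigvee_{xRx'}\underline Z_{x'y'}(a)$;
\item if $\Diamond\in\Lambda$ and $yRy'$, then $\overline Z_{xy}(a)\ge\bigwedge_{xRx'}\overline Z_{x'y'}(a)$.
\end{enumerate}
A logic $\LL$ is \emph{$\A$-invariant} if $(\varphi^M(x),\varphi^K(y))\in Z_{xy}$ for all $\varphi\in\LL(\tau)$, all pointed $\tau$-models $(M,x)$ and $(K,y)$, and all $\A$-bisimulations $Z$ on the disjoint union $M\sqcup K$.
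\end{definition}

For the two-element lattice with both modalities, the pairs with $Z_{xy}\subseteq{\le}$ form a directed simulation in the sense of Kurtonina and de Rijke~\cite{KdR}. For $\A^\sharp$ we recover the usual notion.

\begin{lemma}\label{lem:ordinary}
$\A$-invariance implies strong invariance, and $\A^\sharp$-invariance is equivalent to strong invariance.
\end{lemma}
\begin{proof}
Let $\Delta$ be the diagonal of $A^2$. Labelling bisimilar pairs by $\Delta$ and all other pairs by $A^2$ gives both an $\A$-bisimulation and an $\A^\sharp$-bisimulation. So either kind of invariance implies strong invariance.

A subalgebra of $(\A^\sharp)^2$ contains $\Delta$. If it contains any other pair, the tests produce $(1,0)$ and $(0,1)$, and it is all of $A^2$. By (Z1), (Z2) and the case $a=1$ of (Z3), the pairs labelled $\Delta$ in an $\A^\sharp$-bisimulation form a bisimulation. This gives the converse for $\A^\sharp$. \qed
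\end{proof}

Say that $f\in A^W$ \emph{respects} $Z$ if $(f(x),f(y))\in Z_{xy}$ for all $x,y$.

\begin{lemma}\label{lem:sound}
The functions respecting an $\A$-bisimulation are closed under the operations of $\A$, arbitrary joins, and $\Lambda$. In particular, $\ML$ is $\A$-invariant.
\end{lemma}
\begin{proof}
Only the modalities need an argument, and they are dual. Let $f$ respect $Z$ and put $g=\Box f$. If $xRx'$, then $g(x)\le f(x')$, so $\underline Z_{x'y'}(g(x))\le f(y')$ for every $y'$. By (Z3),
\[
\underline Z_{xy}(g(x))\le g(y)\qquad\text{for all }x,y.
\]
Let $(u,v)$ be the least element of $Z_{xy}$ with $u\ge g(x)$. Then $v=\underline Z_{xy}(g(x))\le g(y)$. By (Z1), $u=\underline Z_{xx}(g(x))\le g(x)$. So $(g(x),v)\in Z_{xy}$. Symmetrically, $(u',g(y))\in Z_{xy}$ for some $u'\le g(x)$. The join of these two pairs is $(g(x),g(y))$. \qed
\end{proof}

Let $\B$ be $\A$ or $\A^\sharp$. A $\tau$-model $M$ is \emph{$\B$-saturated} if, for every state $x$ and every sequence of formulas $\psi_k\in\ML_\B(\tau)$ with $\psi_0^M\le\psi_1^M\le\cdots$, there is $n$ such that
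\[
\Bigl(\Box\bigvee_k\psi_k^M\Bigr)(x)=(\Box\psi_n)^M(x).
\]
If $\Diamond\in\Lambda$, we also require the dual condition for decreasing sequences.

\begin{proposition}[Hennessy--Milner property]\label{prop:hm}
Let $\tau$ be finite and let $M,K$ be $\B$-saturated $\tau$-models. Then
\[
Z_{xy}=\{(\psi(x),\psi(y)):\psi\in\ML_\B(\tau)\},
\]
with values computed in $M\sqcup K$, is a $\B$-bisimulation on $M\sqcup K$.
\end{proposition}
\begin{proof}
The disjoint union is $\B$-saturated. The $Z_{xy}$ are subalgebras satisfying (Z1) and (Z2). For (Z3), let $yRy'$ and put $c=\bigvee_{xRx'}\underline Z_{x'y'}(a)$. Enumerate the formulas $\chi$ with $\chi(y')\le c$ as $\chi_0,\chi_1,\dots$, and put $\psi_k=\chi_0\vee\dots\vee\chi_k$. For each successor $x'$ of $x$, some $\chi$ has $\chi(x')\ge a$ and $\chi(y')=\underline Z_{x'y'}(a)\le c$. Hence $\bigvee_k\psi_k(x')\ge a$. Saturation gives $n$ with $(\Box\psi_n)(x)\ge a$, and so
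\[
\underline Z_{xy}(a)\le(\Box\psi_n)(y)\le\psi_n(y')\le c.
\]
The proof of (Z4) is dual. \qed
\end{proof}

\subsection{Saturated limits}

The constructions in~\cite{BO,Das} reach saturation through an elementary chain. We name every function on a forest by a variable and apply compactness once. Lemma~\ref{lem:graph} then transfers equations between these functions to every state of the limit, even if the language cannot express equations.

\begin{proposition}[Saturated limits]\label{prop:sat}
Let $\LL$ be admissible. Suppose that $\A$ is orderly and $\B=\A$, or that $\A$ is rigid and $\B=\A^\sharp$. Along any non-principal ultrafilter $\UF$ on $\omega$, every sequence $(M_i,x_i)_{i<\omega}$ of pointed $\tau$-models has a $\B$-saturated $\LL$-limit that is also an $\ML_\B$-limit.
\end{proposition}
\begin{proof}
By unravelling, we may assume that $M_i$ is a tree with root $x_i$ and universe $W_i$. Let $M$ be the disjoint union of these trees, with universe $W$. Extend $\tau$ to $\tau^+$ by a variable $P_f$ for each $f\in A^W$, interpreted by $f$ in $M$ and by its restriction in $M_i$. Let $(K,r)$ be an $\LL$-limit of the expanded models. By invariance, we may assume that $K$ is generated by $r$. We show that its $\tau$-reduct is as required.

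\emph{Step 1: states of $K$ act as homomorphisms.}
Let $y$ be reached from $r$ in $n$ steps, and let $\psi\in\ML(\tau^+)$. Suppose $\psi^M\ge a$ throughout $W_i$ for all but finitely many $i$. Then $(\Box^n\psi)^K(r)\ge a$, so $\psi^K(y)\ge a$. The dual statement holds if $\Diamond\in\Lambda$. Thus the subalgebra $\{(\psi^M,\psi^K(y)):\psi\in\ML(\tau^+)\}$ satisfies the hypotheses of Lemma~\ref{lem:graph}. We obtain a homomorphism $h_y:\B^W\to\B$ with
\begin{equation}\label{eq:truth}
h_y(\psi^M)=\psi^K(y).
\end{equation}
Moreover, $h_y(f)=1$ whenever $f=1$ on all but finitely many $W_i$. Taking $\psi=\Box P_f$ and $\psi=P_f$ gives
\begin{equation}\label{eq:step}
h_y(\Box f)=\bigwedge_{yRz}h_z(f),\qquad h_r(f)=\lim\nolimits_\UF f(x_i).
\end{equation}
The first equation has a dual if $\Diamond\in\Lambda$. By induction, \eqref{eq:truth} extends to all $\psi\in\ML_\B(\tau)$. In particular, the reduct of $(K,r)$ is an $\ML_\B$-limit.

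\emph{Step 2: choosing a stage.}
Fix $y$ and formulas $\psi_k\in\ML_\B(\tau)$ that increase in $K$. Replacing $\psi_k$ by $\psi_0\vee\dots\vee\psi_k$, we may assume that the functions $f_k=\psi_k^M$ increase as well. For $X\subseteq W$ let $1_X$ be its characteristic function, and put $\mu(X)=h_y(1_X)$. Then $\mu$ is a homomorphism of bounded lattices.

The sets $X_{k,b}=\{x:b\le(\Box f_k)(x)\}$ increase with $k$. As $A$ is finite, there is $n$ with $\mu(X_{k,b})=\mu(X_{n,b})$ for all $k\ge n$ and $b\in A$. For these $k$ and $b$,
\[
\mu\bigl(X_{n,b}\cup(W\setminus X_{k,b})\bigr)=\mu(X_{k,b})\vee\mu(W\setminus X_{k,b})=1.
\]
Intersect these sets over $b\in A$, and intersect the result with $\bigcup_{i\ge k}W_i$. This gives $\mu(E_k)=1$ for all $k\ge n$, where
\[
E_k=\Bigl\{x\in\bigcup_{i\ge k}W_i:(\Box f_k)(x)=(\Box f_n)(x)\Bigr\}.
\]

\emph{Step 3: one function bounds the whole sequence.}
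For $x\in W_i$, let $k(x)$ be the largest $k$ with $n\le k\le\max(n,i)$ and $(\Box f_k)(x)=(\Box f_n)(x)$. Define $g(x')=f_{k(x)}(x')$ when $x'$ is a child of $x$, and let $g$ be $1$ at the roots. Since parents are unique, $g$ is well defined. By construction $\Box g=\Box f_n$.

Let $k\ge n$ and $Y_k=\{x:f_k(x)\le g(x)\}$. If $x\in E_k$, then $k\le k(x)$, so all children of $x$ lie in $Y_k$. That is, $1_{E_k}\le\Box1_{Y_k}$. By Step 2 and \eqref{eq:step}, $h_z(1_{Y_k})=1$ for every successor $z$ of $y$. Since $f_k\wedge1_{Y_k}\le g$, it follows that $h_z(f_k)\le h_z(g)$. Therefore
\[
\bigwedge_{yRz}\bigvee_k\psi_k^K(z)\le\bigwedge_{yRz}h_z(g)=h_y(\Box g)=h_y(\Box f_n)=(\Box\psi_n)^K(y).
\]
The reverse inequality is trivial.

If $\Diamond\in\Lambda$ and the sequence decreases, use finite meets to make the $f_k$ decrease, and put $X_{k,b}=\{x:(\Diamond f_k)(x)\le b\}$. Define $n$, $E_k$, $k(x)$ and $g$ as before, with $\Diamond$ in place of $\Box$, and let $Y_k=\{x:g(x)\le f_k(x)\}$. Then $\Diamond g=\Diamond f_n$, and again $1_{E_k}\le\Box1_{Y_k}$. From $g\wedge1_{Y_k}\le f_k$ we get $h_z(g)\le h_z(f_k)$ for all successors $z$ of $y$. Hence $\bigvee_{yRz}\bigwedge_k\psi_k^K(z)\ge(\Diamond\psi_n)^K(y)$, as required. \qed
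\end{proof}

\section{Compact extensions beyond finite depth}
\label{sec:wild}

We next show that a single non-trivial mixer destroys the existence of a greatest logic. Call a state \emph{dead} if it has no successor. A \emph{fork} is a state with both a dead successor and a successor that is not dead. A state is \emph{shallow} if every path from it to a dead state has length at most $2$. Infinite paths are allowed.

\begin{proposition}\label{prop:wild}
Suppose $\A$ is not rigid. Then $\ML$ has an admissible extension $\LL_\nabla$, with the TUP and closed under renaming, such that no compact extension $\LL$ satisfies both $\LL_\nabla\le\LL$ and $\ML^\sharp\le\LL$. If $\A$ is orderly, $\LL_\nabla$ can be chosen closed under substitution.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:rigid}, some subset of $A$ is not closed under some binary mixer $m$. Fix $m$ and a minimal such subset $X$. Then $X\ne\varnothing$, and
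\begin{equation}\label{eq:X}
Y\cup m(Y\times Y)\ne X\qquad\text{for every }Y\subseteq A.
\end{equation}
Indeed, equality forces $Y\subseteq X$. It fails for $Y=X$ because $X$ is not closed, and for proper subsets because they are closed.

For $f\in A^W$, put $(\nabla f)(x)=0$ if $x$ is shallow and the set of values of $f$ on the fork successors of $x$ is exactly $X$. Otherwise put $(\nabla f)(x)=1$. Obtain $\LL_\nabla$ by adding to the formation rules of $\ML$ the formulas $\nabla p$, for variables $p$. If $\A$ is orderly, allow $\nabla\psi$ for every formula $\psi$. Strong invariance and the stated closure properties follow by induction on formulas.

\emph{The TUP.}
Consider an elementary chain with union $M$, and let $\psi$ be stable. The formula $\Box0$ is stable, so a state is dead in $M_n$ exactly when it is dead in $M$. Consequently, being a fork and failing to be shallow both persist along the chain, and each holds in $M$ exactly when it holds in some $M_n$. The sets of values of $\psi$ on the fork successors of $x$ in $M_n$ increase with $n$. Since $A$ is finite, they eventually equal the corresponding set in $M$. Thus $(\nabla\psi)^M(x)=(\nabla\psi)^{M_n}(x)$ for large $n$, and by elementarity for all $n$ with $x\in M_n$. So all formulas are stable.

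\emph{Compactness.}
We use Lemma~\ref{lem:limit}. Let $M=(W,R,V)$ be the ultraproduct of a family $(M_i)$. It suffices to construct a model $K$, containing the set $W$, such that $\theta^K$ extends $\theta^*$ for every formula $\theta$.

If almost all $y_i$ are shallow, so is $[y_i]$. Let $D$ be the set of shallow states $[y_i]$ for which almost no $y_i$ is shallow. Being a fork is a first-order property, so \L o\'s's theorem gives
\begin{equation}\label{eq:defect}
(\nabla\psi)^*=\nabla(\psi^*)\text{ on }W\setminus D,\qquad(\nabla\psi)^*=1\text{ on }D.
\end{equation}
We correct the values on $D$ by adding mixed successors.

Call a state of $M$ \emph{low} if it is of one of three kinds: dead; \emph{endless}, meaning that no dead state is reachable from it in zero or more steps; or a fork whose successors are all dead or endless. Fork successors of shallow states are low, and low states have no fork successors. Let $W'$ be the set of pairs $(u,v)$ of low states of the same kind. The universe of $K$ is $W\sqcup W'$. Its edges are those of $M$, together with
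\begin{itemize}
\item $(u,v)\to(u',v')$ whenever both pairs lie in $W'$, $uRu'$ and $vRv'$;
\item $x\to(u,v)$ whenever $x\in D$ and $u,v$ are fork successors of $x$ in $M$.
\end{itemize}
Variables keep their values on $W$, and $p^K(u,v)=m(p^*(u),p^*(v))$.

Low states of the same kind have successors of the same kinds. So the two projections map the successors of $(u,v)$ onto the $M$-successors of $u$ and of $v$. The identity on $W$ and the first projection on $W'$ therefore form a bounded morphism from the frame of $K$ to that of $M$. It preserves and reflects being dead, being a fork and being shallow.

We prove by induction on $\theta$ that, for $x\in W$ and $(u,v)\in W'$,
\begin{equation}\label{eq:ind}
\theta^K(x)=\theta^*(x),\qquad\bigl(\theta^*(u),\theta^*(v),\theta^K(u,v)\bigr)\in S_m.
\end{equation}
This holds for variables, and by \eqref{eq:los} it is preserved by the operations of $\A$.

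Consider $\Box\theta$. A new successor $(u,v)$ of $x\in D$ has $\theta^K(u,v)\ge\theta^*(u)\wedge\theta^*(v)$, because $m$ is a mixer. It therefore does not affect the meet at $x$. The triple for $\Box\theta$ at $(u,v)$ is the meet of the triples for $\theta$ at the successors of $(u,v)$, because both projections are onto. So it lies in $S_m$. The case of $\Diamond\theta$ is dual.

Consider $\nabla\psi$. None of $u$, $v$, $(u,v)$ has a fork successor, so the triple in \eqref{eq:ind} is $(1,1,1)\in S_m$. A state $x\in W\setminus D$ has no new successors, so the induction hypothesis and \eqref{eq:defect} give the claim at $x$. Finally, let $x\in D$. We have $\psi^K(u,v)=m(\psi^*(u),\psi^*(v))$ on $W'$. For a variable $\psi$ this is the definition. In the orderly case it follows from \eqref{eq:ind}, since $S_m$ is the graph of $m$ by Lemma~\ref{lem:graph}. Let $Y$ be the set of values of $\psi^*$ on the fork successors of $x$ in $M$. The corresponding set in $K$ is $Y\cup m(Y\times Y)$. By \eqref{eq:X} and \eqref{eq:defect}, $(\nabla\psi)^K(x)=1=(\nabla\psi)^*(x)$. This completes the induction.

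\emph{Incompatibility with $\ML^\sharp$.}
The logic $\ML^\sharp$ contains classical modal logic over the atoms $T_ap$. So it has a formula $\xi$ with value $1$ exactly where the values of $p$ on the fork successors form the set $X$. The formula $\sigma_n=\Box^nT_0\Box0$ has value $1$ exactly where no path of length $n$ leads to a dead state. The conditions
\[
\xi=1,\qquad\nabla p=1,\qquad\sigma_n=1\quad(n\ge3)
\]
cannot all hold. To satisfy finitely many of them, take a root with one child for each $a\in X$, at which $p$ has value $a$. Attach to each child a dead successor and a sufficiently long finite chain. \qed
\end{proof}

A second construction shows that with $\Box$ alone even $\A$-invariance can be insufficient.

\begin{proposition}\label{prop:monotone}
Let $\Lambda=\{\Box\}$ and suppose that all operations of $\A$ preserve order. Then $\ML$ has a compact $\A$-invariant extension $\LL$ with the TUP such that $\LL\not\le_1\ML^\sharp$.
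\end{proposition}
\begin{proof}
Call a state \emph{tall} if paths of every finite length start from it. Add to $\ML$ a nullary connective $\eta$ with $\eta^M=\Box\bigvee_k(\Box^k0)^M$. Its value is $0$ at states with a tall successor and $1$ elsewhere. The resulting logic is $\A$-invariant by Lemma~\ref{lem:sound}.

In an elementary chain with union $M$, the formulas $\Box^k0$ are stable, so tallness is the same in $M_n$ and in $M$. Thus $\eta^M(x)$ is the meet of the equal values $\eta^{M_n}(x)$, which gives the TUP. Under a constant valuation, each formula of $\ML^\sharp$ has the same value at the start of an infinite chain as at the start of a long enough finite chain. There $\eta$ has the values $0$ and $1$, respectively. So $\LL\not\le_1\ML^\sharp$.

For compactness, let $M=(W,R,V)$ be an ultraproduct and put $N=\{x:\eta^*(x)=1\}$. By \L o\'s's theorem, $N$ is closed under successors and every state outside $N$ has a tall successor. Define $K$ on $W\sqcup(N\times\omega)$, giving $(y,n)$ the valuation of $y$. States of $W\setminus N$ keep their successors. The successors of $x\in N$ are replaced by all $(y,n)$ with $xRy$ and $n<\omega$. The successors of $(y,n+1)$ are the $(z,n)$ with $yRz$, and $(y,0)$ is dead.

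No new state is tall. Finite paths of $M$ lift to $K$, so tall states remain tall. Hence $\eta^K$ extends $\eta^*$ and is $1$ on $N\times\omega$. Count $\eta$ as having modal depth $0$. Since the operations preserve order, induction on $\theta$ gives $\theta^K(y,n)\ge\theta^*(y)$, with equality when $n$ is at least the modal depth of $\theta$. Thus $\bigwedge_n\theta^K(y,n)=\theta^*(y)$. A second induction, using \eqref{eq:los}, shows that $\theta^K$ extends $\theta^*$. Lemma~\ref{lem:limit} now applies. \qed
\end{proof}

\section{Lindstr\"om maximality}
\label{sec:max}

Both positive results follow from one interpolation argument.

\begin{lemma}[Definability lemma]\label{lem:def}
Suppose that $\A$ is orderly and $\B=\A$, or that $\A$ is rigid and $\B=\A^\sharp$. Every compact $\B$-invariant abstract extension $\LL$ of $\ML$ satisfies $\LL\le\ML_\B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ordinary}, $\LL$ is admissible. Let $\varphi\in\LL(\tau)$, where we may take $\tau$ finite. The set $\Phi=\{\varphi\}\cup\ML_\B(\tau)$ is countable, so $A^\Phi$ is compact and metrizable. Let $\Omega\subseteq A^\Phi$ consist of the maps $\theta\mapsto\theta^M(x)$ given by pointed models. By Proposition~\ref{prop:sat}, the limit of any convergent sequence from $\Omega$ is realized in a $\B$-saturated model. So $\Omega$ is compact, and each of its points is realized in such a model.

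Let $s,t\in\Omega$. Proposition~\ref{prop:hm} and $\B$-invariance give $\psi_{st}\in\ML_\B(\tau)$ that agrees with $\varphi$ at both $s$ and $t$. The set on which two members of $\Phi$ agree is open in $\Omega$. For fixed $s$, there are therefore finitely many $t$ such that, at each point of $\Omega$, one of the formulas $\psi_{st}$ agrees with $\varphi$. Their meet $\psi_s$ is at most $\varphi$ everywhere and agrees with $\varphi$ at $s$. Likewise, there are finitely many $s$ such that, at each point, one of the $\psi_s$ agrees with $\varphi$. Their join is equivalent to $\varphi$. \qed
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Let $\A$ be a nontrivial finite algebra of finite type with a bounded lattice reduct, and let $\ML$ be its logic over crisp frames, with $\Lambda=\{\Box\}$ or $\Lambda=\{\Box,\Diamond\}$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\A$ is directly indecomposable and, if $\Lambda=\{\Box\}$, the identity is the only map $g:A\to A$ with $t(\bar a)\le t(g\bar a)$ for all terms $t$ and tuples $\bar a$;
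\item the exact truth tests are implicitly definable in $\A$;
\item every compact, strongly invariant extension $\LL$ of $\ML$ satisfies $\LL\le\ML^\sharp$;
\item $\ML$ has a greatest compact, strongly invariant extension;
\item there is a greatest one among the compact, strongly invariant extensions of $\ML$ with the TUP.
\end{enumerate}
The equivalence persists if (iii)--(v) are restricted to extensions closed under renaming or, when $\A$ is orderly, to extensions closed under substitution.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rigid}, each of (i) and (ii) says that $\A$ is rigid. If it is, Lemmas~\ref{lem:ordinary} and~\ref{lem:def} give (iii). By Proposition~\ref{prop:base}, $\ML^\sharp$ is then the greatest member of each class considered. If $\A$ is not rigid, each class contains both $\ML^\sharp$ and the logic $\LL_\nabla$ of Proposition~\ref{prop:wild}. These have no compact upper bound, so (iii)--(v) all fail. \qed
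\end{proof}

Condition (i) can be decided from the tables of $\A$, since a map $g$ is tested by generating a subalgebra of $\A^2$ from its graph. For $\Lambda=\{\Box\}$ and an algebra with a residuated lattice reduct, the maps in (i) are exactly the endomorphisms with $a\le g(a)$ for all $a$. This follows from Proposition~\ref{prop:orderly} and Lemma~\ref{lem:graph}.

\begin{example}
Consider Heyting algebras without additional constants or tests. A finite chain with at least three elements is directly indecomposable, but has the endomorphism $\neg\neg$. So a greatest extension exists for $\{\Box,\Diamond\}$ and not for $\{\Box\}$.

Now add a new top to the Boolean algebra with atoms $a,b$. If $g\ge\mathrm{id}$ is an endomorphism, then $g(a)\wedge g(b)=0$ forces $g(a)=a$ and $g(b)=b$, so $g=\mathrm{id}$. This five-element algebra is directly indecomposable, and so has a greatest extension in both languages.
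\end{example}

The next theorem characterizes $\ML$ itself, including many cases in which Theorem~\ref{thm:class} is negative.

\begin{theorem}[Maximality under $\A$-bisimulation]\label{thm:universal}
Let $\A$ and $\ML$ be as in Theorem~\ref{thm:class}. Suppose that $\Diamond\in\Lambda$, or that $\A$ has a residuated lattice reduct, or more generally that $\A$ is orderly. An abstract extension $\LL$ of $\ML$ is compact and $\A$-invariant if and only if $\LL\le\ML$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:orderly}, $\A$ is orderly in all cases. Lemma~\ref{lem:def} gives one direction. Proposition~\ref{prop:base} and Lemma~\ref{lem:sound} give the other. \qed
\end{proof}

We return to the formulation of~\cite{BO,Das}, in which compactness and expressive power refer only to the value $1$.

\begin{corollary}\label{cor:one}
The following are equivalent:
\begin{enumerate}[(a)]
\item $\LL\le_1\ML$ for every $1$-compact, strongly invariant extension $\LL$;
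\item $\LL\le_1\ML$ for every such extension with the TUP;
\item for each $X\subseteq A$ there is a unary term $t_X$ with $t_X^{-1}(1)=X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (a) implies (b). Assume (b), so that $\ML^\sharp\le_1\ML$. Some $\psi\in\ML(\{p\})$ then has value $1$ exactly where the value of $p$ lies in $X$. On a single reflexive state the modalities act as the identity. Deleting them from $\psi$ gives $t_X$.

Assume (c). The terms $t_{\{a\}}$ turn $1$-compactness into compactness. Applying \eqref{eq:mixer} to $t_{\{a,b\}}$ gives condition (iii) of Proposition~\ref{prop:rigid}. So every $\LL$ as in (a) satisfies $\LL\le\ML^\sharp$, and it remains to prove $\ML^\sharp\le_1\ML$.

Consider the classes of pointed models defined by conditions $\psi=1$ with $\psi\in\ML(\tau)$. They include the fibres of the variables. Using $\wedge$, $t_{A\setminus\{1\}}$ and $\Box$, we see that they are closed under Boolean operations and quantification over successors. The values of $\Box\theta$ and $\Diamond\theta$ depend only on which fibres of $\theta$ contain a successor. By induction, every fibre of an $\ML^\sharp$-formula is such a class. \qed
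\end{proof}

Condition (c) holds if $\A$ has the tests. It also holds for an MTL-chain or Heyting algebra with all constants and a greatest element $c<1$: take $t_X(x)=\bigwedge_{a\notin X}((x\leftrightarrow a)\to c)$. This recovers the maximality theorems of~\cite{BO,Das} without the TUP.

\begin{corollary}\label{cor:heyting}
Let $\A$ be a nontrivial finite Heyting algebra with a constant for each element. Then $\ML$ has a greatest admissible extension if and only if $\A$ is directly indecomposable. It satisfies the conditions of Corollary~\ref{cor:one} if and only if $\A$ has a unique coatom.
\end{corollary}
\begin{proof}
The identity is the only endomorphism, which gives the first statement. We have just seen that a unique coatom yields (c). Conversely, let $t=t_{A\setminus\{1\}}$. Heyting polynomials satisfy $a\leftrightarrow b\le t(a)\leftrightarrow t(b)$. For $a\ne1$ and $b=1$ this reads $a\le t(1)$. Since $t(1)\ne1$, it is the unique coatom. \qed
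\end{proof}

Das also asks whether the separate definitions of the fibres of an extension formula can be replaced by a single formula. The only obstruction comes from subalgebras.

\begin{corollary}\label{cor:single}
Suppose that the tests are operations of $\A$, and let $\LL$ be $1$-compact and strongly invariant. Then $\varphi\in\LL(\tau)$ is equivalent to a formula of $\ML(\tau)$ if and only if, in every model, its values lie in the subalgebra generated by the values of the variables.
\end{corollary}
\begin{proof}
Necessity is clear. For sufficiency, Corollary~\ref{cor:one} and the test $T_1$ give Boolean-valued formulas $\theta_a\in\ML(\tau)$ defining the fibres $\varphi=a$.

If $p$ has value $b$ at a state reached from $x$ in $n$ steps, then $\Box^n(p\vee T_0T_bp)$ has value $b$ at $x$. Apply the hypothesis to the submodel generated by $x$. It follows that some formula of $\ML(\tau)$ agrees with $\varphi$ at $x$. Hence the condition $\varphi=a$ is inconsistent with the set of conditions $T_a\psi=0$, $\psi\in\ML(\tau)$. By compactness, a finite set $F_a$ of formulas $\psi$ already gives an inconsistency. Then $\varphi$ is equivalent to $\bigvee_{a\in A}\bigvee_{\psi\in F_a}(\theta_a\wedge T_a\psi\wedge\psi)$. \qed
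\end{proof}

In Maruyama's presentation $\{0,1\}$ is a subalgebra. So, when $|A|>2$, the truth constants of $\ML^\sharp$ show that the obstruction does occur.

\section{Conclusion and future work}
\label{sec:end}

Over crisp frames, the modal logic of a finite lattice-based algebra has a greatest compact, strongly bisimulation-invariant extension exactly when the exact truth tests are implicitly definable. With both modalities this amounts to direct indecomposability. For orderly algebras, the logic itself is characterized by compactness and $\A$-bisimulation.

Three problems remain. With $\Box$ alone, orderliness is sufficient for Theorem~\ref{thm:universal} and Proposition~\ref{prop:monotone} shows that some hypothesis is needed, but we have not found the exact condition. For algebras that are not orderly, Theorem~\ref{thm:class} does not decide whether there is a greatest extension closed under substitution. Finally, all our results assume crisp accessibility. On weighted frames, a value prescribed at the root constrains distant states only up to the weight of a path, so the definition of a mixer would have to involve the weights.

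\end{document}
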